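# A short proof that the best quadratic convex reformulation bound equals the semidefinite bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feasible problem (QP) with a quadratic objective, quadratic constraints and bounded integer variables. Billionnet, Elloumi and Lambert associated with (QP) a family of convex reformulations. Their main theorem states that the supremum of the continuous relaxation bounds over this family is the value of a semidefinite relaxation of (QP). We prove this theorem directly: a suitable convexifying matrix is read off the point of least norm of one closed convex set. The proof uses no dual program, no duality or minimax theorem, and no constraint qualification. We then recover their formula for a best reformulation whenever the semidefinite dual has an optimal solution. Finally, we show on a small example that a best reformulation need not exist.

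**Key words:** Integer quadratic programming, quadratic convex reformulation, semidefinite programming, point of least norm

## 1 Introduction

This paper is concerned with convex reformulations of the following program:

$$
(QP)\begin{cases}
\min\ f_0(x) &\\
\text{s.t.}\ \ f_r(x)\le b_r & r=1,\dots,m\\
\qquad 0\le x_i\le u_i,\ \ x_i\in\mathbb N & i\in I
\end{cases}
$$

Here $I=\{1,\dots,n\}$ and $f_r(x)=\langle Q_r,xx^T\rangle+c_r^Tx$ for $r=0,\dots,m$, where the $Q_r$ are arbitrary symmetric matrices. The $u_i$ are positive integers, a variable with $u_i=0$ being a constant. As in [2], (QP) is assumed to have a feasible solution.

Quadratic convex reformulation replaces such a program by an equivalent one whose continuous relaxation is convex and as tight as possible. It was developed for linear constraints in [3] and [1], and for quadratic constraints by Billionnet, Elloumi and Lambert [2]. The main theorem of [2] (Theorem 1 there) identifies the best bound within their family with the value of a "Shor plus RLT" semidefinite relaxation. The method was later extended to continuous variables [4].

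The proof in [2] writes down a semidefinite dual with six families of multipliers and relies on strong duality. It then assembles a reformulation from the multipliers and checks its bound by a chain of inequalities. Later proofs of analogous results also rest on semidefinite strong duality. This is the case for optimal power flow [6], for binary polynomial programs [5], and in the concise account of Hu and Xu [7] for binary programs with linear equalities.

Two other works are close to our point of view. Nohra, Raghunathan and Sahinidis [11] treat diagonal perturbations by dualizing only some of the constraints, and invoke strong duality under a Slater condition. For box constraints, Lambert and Porumbel [8] approach the semidefinite bound by the maximum of a growing number of convex functions.

In this paper, we prove the theorem of [2], under its original assumptions, without passing through a dual program. We keep all the linear constraints together in one polytope, and record only the objective value and a matrix upper bound on $xx^T-Y$, where $Y$ is the matrix of product variables. The point of least norm of the resulting set gives the reformulation.

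The tools are classical. Separation in the space of objective and constraint values is the geometric basis of Lagrangian duality [9, Chapter 8], and separation by a nearest point already appears in [13]. Our contribution is the choice of a set for which this one step proves the theorem.

Section 2 recalls the reformulations. Section 3 contains the proof, the formula for a best reformulation and two examples. Section 4 concludes. The variants of the scheme studied in Sections 4 and 5 of [2] are not considered here.

**Notation**

We write $v(P)$ for the optimal value of a program $(P)$, understood as an infimum or a supremum. The space $\mathcal S_n$ of symmetric $n\times n$ matrices carries the inner product $\langle A,B\rangle=\sum_{i,j}a_{ij}b_{ij}$, and its zero is $\mathbf 0_n$. We write $A\succeq B$ when $A-B$ is positive semidefinite. Recall that $\langle A,B\rangle\ge0$ for $A,B\succeq0$.

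## 2 The family of convex equivalent formulations to (QP)

In this section, we recall the definitions of [2] in the form that the proof uses.

**The reformulated functions**

Let $Y=(y_{ij})\in\mathcal S_n$ be a matrix of new variables standing for $xx^T$, and let $L_r(x,Y)=\langle Q_r,Y\rangle+c_r^Tx$ be the linearization of $f_r$. For $S\succeq0$, the function

$$f_{r,S}(x,Y)=\langle S,xx^T\rangle+c_r^Tx+\langle Q_r-S,Y\rangle$$

is convex and agrees with $f_r(x)$ when $Y=xx^T$. Collecting the terms in $S$ gives

$$f_{r,S}(x,Y)=L_r(x,Y)+\langle S,xx^T-Y\rangle. \tag{1}$$

**The continuous relaxations**

The reformulations of [2] enforce $Y=xx^T$ through a binary expansion of $x$. Their bounds are computed over the set $\overline P_{xY}$ of pairs $(x,Y)\in\mathbb R^n\times\mathcal S_n$ that satisfy $y_{ii}\ge x_i$ for $i\in I$, together with the McCormick inequalities [10]

$$y_{ij}\le u_jx_i,\quad y_{ij}\le u_ix_j,\quad y_{ij}\ge u_jx_i+u_ix_j-u_iu_j,\quad y_{ij}\ge0\qquad(i\le j). \tag{2}$$

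For $S_0,\dots,S_m\succeq0$, the bound is the value of

$$
(RQP_{S_0,\dots,S_m})\begin{cases}
\min\ f_{0,S_0}(x,Y)&\\
\text{s.t.}\ \ f_{r,S_r}(x,Y)\le b_r & r=1,\dots,m\\
\qquad (x,Y)\in\overline P_{xY}&
\end{cases}
$$

and the best bound is the value of

$$(CP)\qquad \sup_{S_0,\dots,S_m\succeq0}\ v(RQP_{S_0,\dots,S_m}).$$

This is written as a maximum in [2]. Section 3.3 shows that it must in general be read as a supremum.

**The case of linearized constraints**

When $S_1=\dots=S_m=\mathbf 0_n$, the feasible set of the relaxation is

$$K=\{(x,Y)\in\overline P_{xY}:\ L_r(x,Y)\le b_r,\ r=1,\dots,m\}.$$

Inequalities (2) with $i=j$ give $0\le x_i\le u_i$, and then $0\le y_{ij}\le u_iu_j$ for all $i,j$. Hence $K$ is a polytope. It contains $(x,xx^T)$ for every feasible solution $x$ to (QP). We put

$$q(S)=v(RQP_{S,\mathbf 0_n,\dots,\mathbf 0_n})=\min_{(x,Y)\in K}f_{0,S}(x,Y).$$

## 3 The best bound within the family

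### 3.1 Finding the optimal value of (CP)

The linear constraints of the semidefinite relaxation of [2] are exactly those of $K$, so this relaxation reads

$$
(SDP)\begin{cases}
\min\ L_0(x,Y)\\
\text{s.t.}\ \ (x,Y)\in K,\quad \begin{pmatrix}1&x^T\\ x&Y\end{pmatrix}\succeq0.
\end{cases}
$$

It is feasible because (QP) is, and its value is finite because $K$ is bounded. The quadratic form of the block matrix is $(s,w)\mapsto(s+w^Tx)^2+w^T(Y-xx^T)w$. The last constraint is therefore equivalent to $Y\succeq xx^T$. In particular, $Y\succeq xx^T$ is a convex condition on $(x,Y)$.

**Theorem 1** (Billionnet, Elloumi and Lambert [2]). *If (QP) is feasible, then*

$$v(CP)=\sup_{S\succeq0}q(S)=v(SDP).$$

*Proof.* By definition, $\sup_{S\succeq 0} q(S)\le v(CP)$. Two inequalities remain.

$\diamond$ *First, $v(CP)\le v(SDP)$.* Let $S_0,\dots,S_m\succeq0$ and let $(x,Y)$ be feasible to (SDP). Since $Y\succeq xx^T$, (1) gives $f_{r,S_r}(x,Y)\le L_r(x,Y)$ for $r=0,\dots,m$. So $(x,Y)$ is feasible to $(RQP_{S_0,\dots,S_m})$, with objective value at most $L_0(x,Y)$.

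$\diamond$ *Second, $v(SDP)\le\sup_{S\succeq 0} q(S)$.* Fix $t<v(SDP)$ and consider

$$C=\{(L_0(x,Y)-t,\ Z)\in\mathbb R\times\mathcal S_n:\ (x,Y)\in K,\ \ Y+Z\succeq xx^T\}.$$

This non-empty set is convex, as an affine image of a convex set, and closed, because $K$ is compact. It does not contain the origin, since (SDP) has no feasible solution of value $t$.

Let $p=(\lambda,S)$ be its point of least Euclidean norm. For $p'\in C$ and $0<\varepsilon\le1$ we have $\|p+\varepsilon(p'-p)\|^2\ge\|p\|^2$. Expanding and letting $\varepsilon\to0$ gives $\langle p,p'\rangle\ge\|p\|^2>0$. Thus

$$\lambda\,(L_0(x,Y)-t)+\langle S,Z\rangle>0\qquad\text{whenever }(x,Y)\in K\text{ and }Z\succeq xx^T-Y. \tag{3}$$

We apply (3) twice.

i) Take $(x,Y)$ feasible to (SDP). Then $L_0(x,Y)-t>0$ and every $Z\succeq0$ is allowed. The choice $Z=\mathbf 0_n$ gives $\lambda>0$. The choice $Z=k\,ww^T$ with $k\to+\infty$ gives $w^TSw\ge0$ for every $w\in\mathbb R^n$. Hence $S_0=S/\lambda\succeq0$.

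ii) Take any $(x,Y)\in K$ and $Z=xx^T-Y$. Dividing (3) by $\lambda$ and using (1), we get $f_{0,S_0}(x,Y)>t$.

Therefore $q(S_0)\ge t$, and $t<v(SDP)$ was arbitrary. $\square$

**A discussion on the proof**

A complete proof through the semidefinite dual has four tasks: forming the dual, checking a constraint qualification, proving or citing strong duality, and turning the multipliers into a reformulation whose bound must then be verified. The third task is itself usually carried out by a separation argument. In the proof above only the separation remains. It is done in full, and the separating inequality (3) is already the desired bound.

The form of the McCormick inequalities plays no role, since only the convexity and compactness of $K$ are used. The same proof thus applies when $\overline P_{xY}$ is replaced by any compact convex set in both relaxations, provided (SDP) stays feasible.

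Identity (1) also explains why the constraints can be linearized at no loss in the supremum. The matrix $S_0$ is a Lagrange multiplier for $Y\succeq xx^T$, which is the only nonlinear constraint of (SDP). From this remark one could also conclude by Sion's minimax theorem [12], at the price of citing a deeper result than the argument above.

### 3.2 Recovering an optimal solution to (CP)

The algorithm of [2] computes $S_0$ from dual multipliers. We now derive its formula, which was not needed for Theorem 1.

Write the inequalities defining $K$ as $\langle A_k,Y\rangle+a_k^Tx\le\beta_k$ for $k=1,\dots,N$, with $A_k\in\mathcal S_n$. For $\mu\in\mathbb R^N$, put $S(\mu)=Q_0+\sum_k\mu_kA_k$ and $c(\mu)=c_0+\sum_k\mu_ka_k$. The dual of (SDP) is

$$
(D)\begin{cases}
\sup\ -\beta^T\mu-\rho\\
\text{s.t.}\ \ \begin{pmatrix}\rho&\frac12c(\mu)^T\\ \frac12c(\mu)&S(\mu)\end{pmatrix}\succeq0,\quad \mu\ge0,\quad\rho\in\mathbb R.
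\end{cases}
$$

**Corollary 1.** *If (QP) is feasible, then $v(D)=v(CP)$. If moreover $(\mu^*,\rho^*)$ is an optimal solution to (D), then $S_0^*=S(\mu^*)$ and $S_1^*=\dots=S_m^*=\mathbf 0_n$ form an optimal solution to (CP).*

*Proof.* Expanding the right-hand side shows that, for all $\mu,\rho,x,Y$,

$$f_{0,S(\mu)}(x,Y)=-\beta^T\mu-\rho+\Big[x^TS(\mu)x+c(\mu)^Tx+\rho\Big]+\Big[\sum_k\mu_k\big(\beta_k-\langle A_k,Y\rangle-a_k^Tx\big)\Big]. \tag{4}$$

$\diamond$ Let $(\mu,\rho)$ be feasible to (D). Then $S(\mu)\succeq0$ and both brackets are non-negative on $K$. Hence $q(S(\mu))\ge-\beta^T\mu-\rho$.

$\diamond$ Conversely, let $S\succeq0$ and let $(\bar x,\bar Y)$ minimize $f_{0,S}$ over $K$. We use the Karush–Kuhn–Tucker conditions for linear constraints: at a minimizer of a differentiable function over a polyhedron, minus the gradient is a non-negative combination of the outer normals of the active constraints. They give $\mu\ge0$, supported on the active constraints, with $S(\mu)=S$ and $c(\mu)=-2S\bar x$.

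Take $\rho=\bar x^TS\bar x$. The block matrix in (D) then has the quadratic form $(s,w)\mapsto(w-s\bar x)^TS(w-s\bar x)$, so $(\mu,\rho)$ is feasible to (D). Both brackets of (4) vanish at $(\bar x,\bar Y)$, so $q(S)=-\beta^T\mu-\rho$.

These two parts and Theorem 1 give $v(D)=\sup_{S\succeq 0} q(S)=v(CP)$. By the first part, $q(S(\mu^*))\ge v(D)=v(CP)$. $\square$

Let $\alpha_r^*$ be the multiplier of $L_r(x,Y)\le b_r$, and let $\Phi^*$ be the sum of the terms $\mu_k^*A_k$ over the inequalities of $\overline P_{xY}$. Then

$$S_0^*=Q_0+\sum_{r=1}^m\alpha_r^*Q_r+\Phi^*,$$

which is the formula of [2, Corollary 1].

### 3.3 Illustrative examples

Our statements differ in wording from those of [2] in two places. The following examples show that both changes are necessary.

**An instance with no best reformulation**

Consider

$$
(Ex_1)\begin{cases}
\min\ 2x_1x_2-4x_1-4x_2\\
\text{s.t.}\ \ x_1^2-4x_1\le-4,\quad x_1,x_2\in\{0,1,2,3\}.
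\end{cases}
$$

In (SDP), the constraint reads $(y_{11}-x_1^2)+(x_1-2)^2\le0$. With $Y\succeq xx^T$, it forces $x_1=2$ and $y_{11}=x_1^2$, and hence $y_{12}=x_1x_2$. So $v(SDP)=-8$.

Suppose that $v(RQP_{S_0,S_1})=-8$ for some $S_0,S_1\succeq0$. At $x=(2,2)^T$ and $Y=xx^T$, all the inequalities of $\overline P_{xY}$ are strict. Thus $(x,xx^T+H)\in\overline P_{xY}$ for every small $H\in\mathcal S_2$. At this point the constraint is $\langle Q_1-S_1,H\rangle\le0$, and the objective value is $-8+\langle Q_0-S_0,H\rangle$. By homogeneity, for all $H\in\mathcal S_2$,

$$\langle Q_1-S_1,H\rangle\le0\ \Longrightarrow\ \langle Q_0-S_0,H\rangle\ge0.$$

It follows that $Q_0-S_0=-\alpha(Q_1-S_1)$ for some $\alpha\ge0$. Then

$$\begin{pmatrix}\alpha&1\\1&0\end{pmatrix}=Q_0+\alpha Q_1=S_0+\alpha S_1\succeq0,$$

which is impossible, as the determinant is $-1$. The supremum in (CP) is therefore not attained. By Corollary 1, (D) has no optimal solution either.

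**The form of the dual**

The program (DSDP) displayed in the manuscript version of [2], which is the version we used, differs from (D). It has no variable $\rho$, and it requires $S(\mu)\succeq0$ and $c(\mu)\ge0$ separately. Its value can be smaller than $v(SDP)$. Consider

$$(Ex_2)\qquad\min\{x^2-4x:\ x\in\{0,1,2,3\}\}.$$

In (SDP) we have $y-4x\ge x^2-4x\ge-4$, with equality at $(x,y)=(2,4)$, so $v(SDP)=-4$. In the notation of [2], (DSDP) maximizes $-9\Phi^3$ over non-negative scalars subject to

$$1+\Phi^1+\Phi^2-\Phi^3-\Phi^4-\varphi\ge0,\qquad -4-3(\Phi^1+\Phi^2-2\Phi^3)+\varphi\ge0.$$

Adding these constraints gives $5\Phi^3\ge3$, so $v(DSDP)\le-27/5<-4$. The multipliers in the formula for $S_0^*$ must therefore be taken from (D). Theorem 1 is unaffected.

## 4 Conclusion

For feasible quadratically constrained programs in bounded integer variables, we obtained the equality $v(CP)=v(SDP)$ from identity (1) and one point of least norm. The same argument shows that linearizing the constraints does not lower the supremum. This supremum is not always attained. When the semidefinite dual has an optimal solution, it is attained by the reformulation of Billionnet, Elloumi and Lambert.
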